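\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\boldsymbol{\gamma}_{\delta}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\DeclareMathOperator{\sign}{sign}

\title{Accuracy, Smoothness and a Definite Matrix: a Short Proof of the Smooth Sign Accuracy Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A predictor designed for accuracy alone may change sign far more often than its target. The Smooth Sign Accuracy (SSA) criterion addresses this problem by maximizing the target correlation at a prescribed first-order autocorrelation. Its main theorem, due to Wildi, gives the solution in one-parameter form and quantifies the trade-off between accuracy and smoothness. We give a short proof of all five assertions of that theorem. We keep the candidate filter on the unit sphere and use its defining linear equation twice: once to complete a square, and once by differentiating it. The only inequality required is the definiteness of one matrix. The argument also yields uniqueness, locates the optimal parameter, weakens the spectral assumption, and removes a proviso from the dual theorem.
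\end{abstract}

\section{Introduction}

A forecaster usually wants a predictor that stays close to its target and raises few false alarms. These two aims, accuracy and smoothness, compete with each other. The mean-squared error (MSE) criterion attends to the first one only, and it offers no control over the number of sign changes of the predictor.\\

The rate of sign changes of a stationary zero-mean Gaussian process is governed by its autocorrelation function (ACF), a connection that goes back to Rice (1944). In discrete time, the mean duration between sign changes, or \emph{holding time} (HT), is $\pi/\arccos\rho$, where $\rho$ is the first-order ACF, see Kedem (1986). The Smooth Sign Accuracy (SSA) criterion of Wildi (2024, 2026a) therefore fixes $\rho$ and maximizes the correlation with the target. Theorem 1 of Wildi (2026a) describes the solution and the resulting trade-off, and Wildi (2026b) extends the approach to multivariate data.\\

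The original proof studies the intersection of the two constraint surfaces, applies the Lagrange multiplier rule, differentiates two quotients of quadratic forms, and expands a numerator into a double sum to find its sign. Wildi (2026c) treats integrated processes as a generalized trust-region problem in the sense of Mor\'e (1993), and obtains global optimality and a monotone secular function for a least-squares form of the criterion. Mahoney, Orecchia and Vishnoi (2012) solve a graph analogue of the dual SSA problem through a semidefinite relaxation.\\

We here derive the whole theorem from two identities for the normalized filter, each proved in a few lines. The first completes a square. This device is the standard optimality certificate of trust-region theory, see Mor\'e and Sorensen (1983) and Mor\'e (1993), and its relevance to SSA is due to Wildi (2026c). The second comes from differentiating a linear system, a familiar step in sensitivity analysis. Our contribution is to carry out both steps on the unit sphere. There, a single differentiation gives both the monotonicity of the ACF and the trade-off formula, and the same definite matrix settles every sign. No outside result is needed beyond elementary linear algebra and calculus.\\

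Section \ref{crit} recalls the criterion; Section \ref{sol} presents the two identities, the theorem and its dual; Section \ref{interpr} interprets the argument and compares it with earlier ones; Section \ref{conclu} concludes. Appendix \ref{proofs} deduces the theorem from the identities.

\section{SSA Criterion}\label{crit}

Let $\epsilon_t$ be standardized white noise and let $z_t=\sum_{k\in\mathbb{Z}}\gamma_k\epsilon_{t-k}$, with square-summable weights. The target $z_{t+\delta}$ is predicted by $y_t=\sum_{k=0}^{L-1}b_k\epsilon_{t-k}$. Write $\vb=(b_0,\dots,b_{L-1})'$ and $\g=(\gamma_\delta,\dots,\gamma_{\delta+L-1})'\neq\mathbf{0}$; the latter is the MSE predictor. Let $\M$ be the $L\times L$ matrix with entries $1/2$ on the two diagonals adjacent to the main diagonal and zeros elsewhere. The first-order ACF and the target correlation of $y_t$ are
\[
\rho(\vb)=\frac{\vb'\M\vb}{\vb'\vb}\qquad\text{and}\qquad\rho(y,z,\delta)=\frac{\g'\vb}{\sigma\|\vb\|},
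\]
where $\|\cdot\|$ is the Euclidean norm. The choice $\sigma=\|\g\|$ gives the correlation with the MSE predictor, and is the normalization used in Theorem 1 of Wildi (2026a). The choice $\sigma^2=\sum_k\gamma_k^2$ gives the correlation with $z_{t+\delta}$ itself. All our statements hold for both. We set $\rho_{MSE}:=\rho(\g)$.

For given $\rho_1$ and $l>0$, the SSA criterion is
\begin{equation}\label{ssa}
\max_{\vb}\ \g'\vb\qquad\text{subject to}\qquad\vb'\M\vb=l\rho_1,\quad\vb'\vb=l.
\end{equation}
The two conditions are called the HT constraint and the length constraint.

\section{Solution}\label{sol}

Let $L\geq2$ and $\omega_i=i\pi/(L+1)$, $i=1,\dots,L$. Since $\sin((k-1)\omega)+\sin((k+1)\omega)=2\cos(\omega)\sin(k\omega)$, the unit vectors $\vv_i\propto(\sin(k\omega_i))_{k=1,\dots,L}$ are eigenvectors of $\M$ with eigenvalues $\lambda_i=\cos(\omega_i)$. The eigenvalues are distinct, so the $\vv_i$ form an orthonormal basis, and
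\[
\rho_{max}(L):=\lambda_1>\dots>\lambda_L=-\rho_{max}(L).
\]
Write $\g=\sum_iw_i\vv_i$. We assume throughout that $w_1\neq0$ and $w_L\neq0$. In particular, $\g$ is not an eigenvector of $\M$.\\

For $\nu\notin\{2\lambda_1,\dots,2\lambda_L\}$, the matrix $\N:=2\M-\nu\mathbf{I}$ is invertible, and we define
\begin{equation}\label{bnu}
\vb(\nu):=D\N^{-1}\g=D\sum_{i=1}^L\frac{w_i}{2\lambda_i-\nu}\vv_i,\qquad\rho(\nu):=\rho(\vb(\nu)).
\end{equation}
Here $D=D(\nu,l)\neq0$ is chosen so that $\vb(\nu)'\vb(\nu)=l$ and $\g'\vb(\nu)\geq0$. The output of this filter is denoted by $y(\nu)$. On the set
\[
U:=\{\nu:|\nu|>2\rho_{max}(L)\},
\]
all eigenvalues $2\lambda_i-\nu$ of $\N$ have the sign of $-\nu$. Thus $\N$ and $\N^{-1}$ are definite, with that same sign. It follows that, for $\nu\in U$, the objective $\g'\vb(\nu)=D\g'\N^{-1}\g$ is strictly positive,
\begin{equation}\label{D}
D=-\frac{\sign(\nu)\sqrt{l}}{\|\N^{-1}\g\|},\qquad\text{and $\N/D$ is positive definite.}
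\end{equation}
In particular, $D$ and $\vb(\nu)$ are smooth on $U$. A dot denotes differentiation with respect to $\nu$.

\begin{Proposition}\label{prop}
Let $l=1$, $\nu\in U$ and $\vb=\vb(\nu)$. For every unit vector $\vc\neq\vb$,
\begin{equation}\label{square}
\g'(\vb-\vc)-\frac{\rho(\vb)-\rho(\vc)}{D}=\frac{(\vb-\vc)'\N(\vb-\vc)}{2D}>0.
\end{equation}
Moreover,
\begin{equation}\label{slope}
\dot\rho(\nu)=D\,\g'\dot\vb=-\frac{\dot\vb'\N\dot\vb}{\vb'\N^{-1}\vb}<0.
\end{equation}
\end{Proposition}

\noindent\textbf{Proof}: We have $\N\vb=D\g$, and $\vc'\N\vc=2\rho(\vc)-\nu$ for every unit vector $\vc$. Hence
\[
(\vb-\vc)'\N(\vb-\vc)=2(\vb-\vc)'\N\vb-(\vb'\N\vb-\vc'\N\vc)=2D\g'(\vb-\vc)-2\big(\rho(\vb)-\rho(\vc)\big),
\]
which gives \eqref{square} because $\N/D$ is positive definite.

Next, differentiate $\vb'\vb=1$ and $\N\vb=D\g$. With $\kappa:=\dot D/D$, this gives
\[
\dot\vb'\vb=0\qquad\text{and}\qquad\N\dot\vb=\vb+\kappa\N\vb.
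\]
By the first relation, $\dot\rho=2\dot\vb'\M\vb=\dot\vb'\N\vb=D\g'\dot\vb$. Multiplying the second on the left by $\vb'\N^{-1}$, and then by $\dot\vb'$, we obtain
\[
0=\vb'\N^{-1}\vb+\kappa\qquad\text{and}\qquad\dot\vb'\N\dot\vb=\kappa\dot\rho.
\]
This proves the equalities in \eqref{slope}. Finally, $\dot\vb\neq\mathbf{0}$: otherwise $\vb=-\kappa\N\vb$, so that $\vb$, and with it $\g=\N\vb/D$, would be an eigenvector of $\M$. The two quadratic forms in \eqref{slope} are therefore non-zero and of the same sign. \hfill$\square$\\

We now state the main result. Wildi (2026a) assumes $L\geq3$ and $w_i\neq0$ for all $i$, so his hypotheses imply ours. The assertions are numbered as in his Theorem 1.

\begin{Theorem}\label{main}
Let $L\geq2$ and assume that
\begin{enumerate}
\item $\rho_1\neq\rho_{MSE}$;
\item $|\rho_1|<\rho_{max}(L)$;
\item $w_1\neq0$ and $w_L\neq0$.
\end{enumerate}
Then:
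\begin{enumerate}
\item Criterion \eqref{ssa} has exactly one solution. It is the filter $\vb(\nu_1)$ of Equation \eqref{bnu}, for some $\nu_1\in U$. In particular, $\N$ is invertible, $D\neq0$, and the sign of $D$ is the one that makes the objective positive.

\item The filter $\vb(\nu)$ is the only solution of the time-reversible difference equation
\begin{equation}\label{ar2}
b_{k+1}-\nu b_k+b_{k-1}=D\gamma_{k+\delta},\qquad0\leq k\leq L-1,
\end{equation}
with boundary values $b_{-1}=b_L=0$.

\item For every $\nu\notin\{2\lambda_1,\dots,2\lambda_L\}$,
\begin{equation}\label{acf}
\rho(\nu)=\frac{\sum_{i=1}^L\lambda_iw_i^2(2\lambda_i-\nu)^{-2}}{\sum_{i=1}^Lw_i^2(2\lambda_i-\nu)^{-2}}.
\end{equation}
The HT equation $\rho(\nu)=\rho_1$ has exactly one root in $U$, and this root is $\nu_1$.

\item On $U$ we have $d\rho(\nu)/d\nu<0$, and\footnote{The original statement writes $\max$ and $\min$. By strict monotonicity, these values are approached but not attained.}
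\[
\sup_{\nu<-2\rho_{max}(L)}\rho(\nu)=\inf_{\nu>2\rho_{max}(L)}\rho(\nu)=\lim_{|\nu|\to\infty}\rho(\nu)=\rho_{MSE}.
\]

\item On $U$ we have
\begin{equation}\label{dilemma}
-\sign(\nu)\frac{d\rho(y(\nu),z,\delta)}{d\nu}=\frac{\|\N^{-1}\g\|}{\sigma}\,\frac{d\rho(\nu)}{d\nu}<0.
\end{equation}
\end{enumerate}
\end{Theorem}

The proof is completed in Appendix \ref{proofs}. The uniqueness claims and the inclusion $\nu_1\in U$ go beyond the original statement. Corollary 3 and Theorem 2 of Wildi (2026a) suppose that the search for the parameter can be confined to $U$. Theorem \ref{main} shows that this is always so for the primal problem, and the next result shows it for the dual problem.

\begin{Corollary}\label{dual}
Let $\nu\in U$, and consider all filters with $\vc'\vc=l$ whose target correlation is at least that of $\vb(\nu)$. Among them, $\vb(\nu)$ is the unique maximizer of the first-order ACF if $\nu>0$, and the unique minimizer if $\nu<0$. Each target correlation strictly between $|w_1|/\sigma$ and $\|\g\|/\sigma$ is attained by $\vb(\nu)$ for exactly one $\nu>2\rho_{max}(L)$.
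\end{Corollary}

\noindent\textbf{Proof}: Rescale to $l=1$. If $\vc\neq\vb$ and $\g'\vc\geq\g'\vb$, then \eqref{square} shows that $\rho(\vb)-\rho(\vc)$ has the sign of $-D$, which is the sign of $\nu$. By \eqref{bnu} and \eqref{D}, $\vb(\nu)$ tends to $\sign(w_1)\vv_1$ as $\nu\downarrow2\lambda_1$ and to $\g/\|\g\|$ as $\nu\to\infty$. In between, the target correlation is continuous and, by \eqref{slope}, strictly increasing. \hfill$\square$

\section{Interpretability}\label{interpr}

\subsection{The Price of Smoothness}

Equation \eqref{square} says that $\vb(\nu)$ maximizes the score $\g'\vc-\rho(\vc)/D$ over the whole unit sphere. Thus $-1/D$ is the rate at which accuracy is exchanged for autocorrelation. The first equality in \eqref{slope} is the infinitesimal form of this statement, and the trade-off formula \eqref{dilemma} merely rewrites it. This explains the factor $\|\N^{-1}\g\|$ in that formula: it is $1/|D|$.\\

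To illustrate, let $L=3$, $l=1$, $\g=(1,0,0)'$ and $\rho_1=4/7$. Equation \eqref{ar2} gives $\vb(\nu)\propto(\nu^2-1,\nu,1)'$, so that $\rho(\nu)=\nu^3/(\nu^4-\nu^2+2)$. The HT equation has one root at $\nu=2$ and another between $1$ and $\sqrt2=2\rho_{max}(3)$. Both yield stationary points of the Lagrangian. Only the first lies in $U$, so the solution is $\vb=(3,2,1)'/\sqrt{14}$. At this point,
\[
D=-\frac{4}{\sqrt{14}},\qquad\dot\vb=\frac{(1,-1,-1)'}{\sqrt{14}},\qquad\dot\vb'\N\dot\vb=-\frac37,\qquad\vb'\N^{-1}\vb=-\frac32,
\]
and all three expressions in \eqref{slope} equal $-2/7$.

\subsection{Comparison with Earlier Arguments}

Wildi (2026a) starts from a maximizer and derives necessary conditions. This calls for an analysis of the feasible set (his Appendix B) and for arguments that a multiplier is non-zero and that $\N$ is invertible. The multiplier rule also needs care when $\rho_1=\lambda_j$, because the two constraint gradients are parallel at the feasible points $\pm\sqrt l\,\vv_j$. Verifying a candidate through \eqref{square} avoids all of these steps. For Assertions 4 and 5, the original proof differentiates the ACF and the target correlation separately, in terms of $\N^{-1}$, $\N^{-2}$ and $\N^{-3}$, and then signs a double sum over pairs of eigenvalues. Equation \eqref{slope} replaces these three computations.\\

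The trust-region route of Mor\'e (1993) and Wildi (2026c) works with a least-squares objective and an unnormalized filter. To reach Theorem \ref{main} from there, one must pass from least squares to correlation and convert the multiplier into $\nu$. One must also relate the secular function, whose monotonicity that theory provides, to the normalized ACF in Assertions 4 and 5. The effect of the varying norm is visible in Theorem 1 of Wildi (2026c), where the trade-off formula contains a scale term that vanishes at the root of the secular equation. On the unit sphere, $\dot\vb'\vb=0$ removes the scale effect for every $\nu\in U$, and none of these conversions is needed.

\section{Conclusion}\label{conclu}

The SSA theorem rests on the equation $\N\vb=D\g$ and on the definiteness of $\N$ for $\nu\in U$. Completing a square gives optimality, uniqueness and duality. Differentiating gives monotonicity and the trade-off between accuracy and smoothness. The band structure of $\M$ matters only for identifying the spectrum and for writing the solution as a difference equation.

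\appendix
\section{Proofs}\label{proofs}

\textbf{Proof of Theorem \ref{main}}: Dividing $\vb$ and $D$ by $\sqrt l$ changes no correlation, so we may take $l=1$.\\

\emph{Assertions 2 and 5.} Equation \eqref{ar2} is the invertible system $\N\vb=D\g$ written row by row. For Assertion 5, Equation \eqref{slope} gives
\[
\frac{d\rho(y(\nu),z,\delta)}{d\nu}=\frac{\g'\dot\vb}{\sigma}=\frac{\dot\rho}{\sigma D},\qquad\dot\rho<0.
\]
Inserting \eqref{D} yields \eqref{dilemma}.\\

\emph{Assertions 3 and 4.} Substituting \eqref{bnu} into $\vb'\M\vb/\vb'\vb$ gives \eqref{acf}. Thus $\rho(\nu)$ is an average of the $\lambda_i$ with weights $w_i^2/(2\lambda_i-\nu)^2$. As $|\nu|\to\infty$, the weights multiplied by $\nu^2$ tend to $w_i^2$, so $\rho(\nu)\to\rho_{MSE}$. As $\nu\downarrow2\lambda_1$, the first weight diverges and the others stay bounded, so $\rho(\nu)\to\lambda_1$. Likewise, $\rho(\nu)\to\lambda_L$ as $\nu\uparrow2\lambda_L$. Since $\dot\rho<0$ on $U$ by \eqref{slope}, the continuous function $\rho(\nu)$ maps
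\[
(-\infty,2\lambda_L)\ \text{ onto }\ (\lambda_L,\rho_{MSE})\qquad\text{and}\qquad(2\lambda_1,\infty)\ \text{ onto }\ (\rho_{MSE},\lambda_1),
\]
in both cases bijectively. This proves Assertion 4. By the first two assumptions, it also shows that there is exactly one $\nu_1\in U$ with $\rho(\nu_1)=\rho_1$.\\

\emph{Assertion 1.} The filter $\vb=\vb(\nu_1)$ satisfies both constraints. Any other feasible $\vc$ is a unit vector with $\rho(\vc)=\rho(\vb)$, so \eqref{square} gives $\g'\vc<\g'\vb$. Hence $\vb(\nu_1)$ is the unique solution. \hfill$\square$

\section*{References}

\noindent Kedem, B. (1986). Spectral analysis and discrimination by zero-crossings. \emph{Proceedings of the IEEE} 74, 1477--1493.\\[3pt]
Mahoney, M.W., Orecchia, L. and Vishnoi, N.K. (2012). A local spectral method for graphs: with applications to improving graph partitions and exploring data graphs locally. \emph{Journal of Machine Learning Research} 13, 2339--2365. arXiv:0912.0681.\\[3pt]
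Mor\'e, J.J. (1993). Generalizations of the trust region problem. \emph{Optimization Methods and Software} 2, 189--209.\\[3pt]
Mor\'e, J.J. and Sorensen, D.C. (1983). Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing} 4, 553--572.\\[3pt]
Rice, S.O. (1944). Mathematical analysis of random noise. \emph{Bell System Technical Journal} 23, 282--332.\\[3pt]
Wildi, M. (2024). Business cycle analysis and zero-crossings of time series: a generalized forecast approach. \emph{Journal of Business Cycle Research}.\\[3pt]
Wildi, M. (2026a). Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach. arXiv:2601.06547.\\[3pt]
Wildi, M. (2026b). The accuracy smoothness dilemma in prediction: a novel multivariate M-SSA forecast approach. arXiv:2602.13722.\\[3pt]
Wildi, M. (2026c). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.

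\end{document}
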